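\documentclass[twoside,11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Alt}{\mathrm{Alt}}

\title{The Exact Price of Recovering from Rigged Transitions\\ in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper we determine how much regret a policy must pay, in an unknown Markovian decision process (MDP), for the ability to recover from rigged data. An adversary may replace the outcomes of $C$ transitions after seeing them. Neither $C$ nor the horizon $T$ is known. For each $\theta>0$ we construct one policy whose regret is at most $(\K_\theta(P)+\epsilon)\ln T+O(e^{\theta C})$ in every communicating MDP $P$, for every $\epsilon>0$. We prove that no uniformly fast policy with this recovery cost has a smaller constant on any instance. The constant $\K_\theta$ is the classical one, with the Kullback-Leibler divergence replaced by its infimal convolution with $\theta$ times total variation. We obtain equally sharp laws for superexponential recovery costs and for rapidly varying subexponential ones. The results allow ties, transient states and semi-algebraic prior knowledge. In the model of \citet{ckp2019}, who raised the question, the constant is computed from concave problems in one variable, and no asymptotically optimal policy has recovery cost $O(e^{\theta C})$ on all instances, whatever the value of $\theta$.
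\end{abstract}

\section{Introduction}

Asymptotically optimal policies for a Markovian decision process (MDP) dismiss an action on the strength of logarithmically many observations, so a few false ones can matter a great deal. \citet[Section 5.1]{ckp2019} asked whether such policies can be fooled and what recovery costs. They rigged the first 60 rounds of a small MDP, found that the MDP-UCB algorithm of \citet{bk1997} was hardly affected, and left the theory open.

In this paper we find the exact trade-off between the regret of a policy on honest data and its cost $g(C)$ of recovering from $C$ rigged transitions. In every communicating MDP $P$, the least possible regret is asymptotic to
\[
\begin{cases}
\K_\infty(P)\,\ln T & \text{if $g$ grows faster than every exponential},\\
\K_\theta(P)\,\ln T & \text{if } g(C)=e^{\theta C},\\
\K_{\mathrm{TV}}(P)\,g^{-1}(T) & \text{for subexponential $g$ such as } e^{\sqrt C}.
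\end{cases}
\]
The three constants are values of the same linear program with three different divergences, and $\K_\infty$ is the classical constant. For each $g$, a single policy attains the bound on all instances, without knowing $C$ or $T$.

\subsection{Related Work}

Exact logarithmic regret constants go back to \citet{lr1985} for bandits, and to \citet{bk1997} and \citet{gl1997} for controlled chains under ergodicity assumptions; see also \citet{ok2018} and \citet{pm2022}. For communicating MDPs the lower bound is due to \citet{bm2025}, and \citet{boone2025} attains it under conditions on the model class. We take from those two papers the form of the program, and the observation that all optimal pairs must be sampled more than logarithmically often. Our superexponential case with $C=0$ overlaps with their results. The pattern of estimating, testing and then committing appears in \citet{gl1997}, \citet{ls2017} and \citet{dm2023}. None of these papers allows rigged data.

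When the adversary must commit before seeing the learner's randomized choice of an arm, or of a policy for an episode, a cost roughly linear in the corruption is possible \citep{lmp2018,gkt2019,wdz2022,jin2023}. These bounds do not have the exact leading constant. A recent preprint \citep{gauss2027} studies how to retain that constant under corruption in Gaussian bandits. \citet{crimed2024} find exact constants for bandits under independent contamination at a known rate.

Our adversary acts after the outcome is drawn. \citet{jun2018} and \citet{liu2019} show that such an adversary defeats bandit algorithms with logarithmic regret at logarithmic cost, and \citet{rakhsha2020} study poisoning of average reward MDPs. \citet{bogunovic2021} and \citet{wang2025} obtain trade-offs for bandits at the level of orders of growth. We know of no earlier exact form of the trade-off, even for bandits. \citet{fg2024} study a different fragility of optimal bandit algorithms, their heavy regret tails.

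The divergence $d_\theta$ used below is not new. For Bernoulli laws it is the one with which \citet{azize2025} characterize differentially private bandits, and our lower bound, like theirs, passes through an intermediate law. Its dual form clips a likelihood ratio, as in \citet{huber1965}. The one-variable formula of Section \ref{sec:computation} extends those of \citet{ht2010} and \citet[Theorem 4]{ckp2019}.

\subsection{Paper Structure}

Section \ref{sec:formulation} sets out the model and states the lower bound. Section \ref{sec:algorithm} gives the policy and the matching upper bound. These two theorems are the main contribution. Section \ref{sec:computation} shows that both the constant and the policy are easy to compute when all transition probabilities are positive. Section \ref{sec:comparison} compares the result with classical asymptotic optimality. The proofs are in Appendix \ref{app:proofs}, and supporting lemmas are in Appendix \ref{app:lemmas}.

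\section{Formulation}\label{sec:formulation}

Let $S$ be a finite state space, $A(x)$ the finite set of actions in state $x$, and $\cZ$ the set of pairs $z=(x,a)$. Using a pair produces an outcome $y$ in a finite set $\cY$. The outcome determines the next state $s(y)$ and the reward $r(z,y)\in[0,1]$ through known functions. A \emph{law} $P=[p_z]_{z\in\cZ}$ assigns to each pair a probability vector on $\cY$. This covers unknown finitely valued rewards, and it covers bandits when $|S|=1$.

A law is \emph{communicating} if uniformly random play gives an irreducible chain on $S$. The controller knows only that $P$ lies in a given class $\cM$ of communicating laws. We write $\|p-q\|=\frac12\sum_y|p(y)-q(y)|$ and $\|P-Q\|=\max_z\|p_z-q_z\|$. The Kullback-Leibler divergence is $\KL(p,q)=\sum_y p(y)\ln(p(y)/q(y))$.

In round $t$ the controller, in state $X_t$, chooses a pair $Z_t=(X_t,A_t)$. A genuine outcome $Y'_t\sim p_{Z_t}$ is drawn. An adversary who knows $P$, the policy, the past and $Y'_t$ then chooses $Y_t$, possibly at random. The controller observes $Y_t$, earns $r(Z_t,Y_t)$ and moves to $s(Y_t)$. The round is \emph{rigged} if $Y_t\ne Y'_t$. The controller is not told which rounds are rigged.

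\subsection{The Optimal Policy Under Complete Information}

Let $Q$ be any law, and put $\bar r_z(Q)=\sum_y q_z(y)r(z,y)$. A \emph{flow} of $Q$ is a vector $\mu\in[0,\infty)^{\cZ}$ with
\[
\sum_{a\in A(x)}\mu_{x,a}=\sum_{z}\mu_z\sum_{y:\,s(y)=x}q_z(y)\qquad\text{for all }x\in S.
\]
Let $\phi(Q)$ be the maximum of $\sum_z\mu_z\bar r_z(Q)$ over flows of total mass one. Limits of flows are flows of the limiting law, so $\phi$ is upper semicontinuous. For communicating $Q$ it is the optimal long run average reward \citep{puterman1994}.

A \emph{cycle} $\gamma$ of $Q$ is a recurrent class of a deterministic stationary policy, regarded as a set of pairs. It has a stationary flow $\mu^\gamma(Q)$ of mass one and an average reward $\phi^\gamma(Q)$. Every flow is a nonnegative combination of these: the support of a nonzero flow contains a cycle, and one subtracts the largest possible multiple of its flow and repeats. Hence $\phi(Q)=\max_\gamma\phi^\gamma(Q)$, and we call the maximizing cycles \emph{optimal}. To \emph{follow} $\gamma$ means to use its action at each of its states and to play uniformly at random elsewhere.

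For $P\in\cM$, let $\cZ^*(P)$ be the union of the optimal cycles. By strict complementarity in linear programming \citep{gt1956}, there is a vector $v$ on $S$ such that the gaps
\begin{equation}\label{eq:gaps}
\Delta_z=\phi(P)+v_x-\bar r_z(P)-\sum_y p_z(y)v_{s(y)},\qquad z=(x,a),
\end{equation}
are nonnegative and vanish exactly on $\cZ^*(P)$.

The regret of a policy against $C$ rigged transitions is
\[
R_P(T,C)=\sup\Big\{T\phi(P)-\E\sum_{t=1}^T r(Z_t,Y_t)\Big\},
\]
where the supremum is over adversaries that rig at most $C$ rounds. Thus $R_P(T,0)$ is the usual regret, up to a bounded term. Sum Eq.~\eqref{eq:gaps} along a trajectory. The values of $v$ telescope, and each rigged round contributes a bounded error. So, for each such adversary,
\begin{equation}\label{eq:identity}
T\phi(P)-\E\sum_{t=1}^T r(Z_t,Y_t)=\E\sum_{t=1}^T\Delta_{Z_t}+O(1+C),
\end{equation}
with a constant depending only on $P$.

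\subsection{Optimal Policies Under Rigged Transitions}

The laws that optimal play cannot distinguish from $P$, but under which one could do better, are
\[
\Alt(P)=\{Q\in\cM:\ q_z=p_z\text{ for all }z\in\cZ^*(P),\ \ \phi(Q)>\phi(P)\}.
\]
We call $\cM$ \emph{regular} if it has two properties. First, it is semi-algebraic, that is, a finite union of sets each defined by finitely many polynomial equations and inequalities. Second, for each $P\in\cM$, every law in the closure $\overline{\cM}$ that satisfies the two conditions defining $\Alt(P)$ is a limit of members of $\Alt(P)$.

By Lemma \ref{lem:regular}, the class of all communicating laws is regular. So is the class of all laws with positive entries, and so is every closed semi-algebraic class of communicating laws. The last case allows prior knowledge that links different pairs.

For $\theta>0$ define
\begin{equation}\label{eq:d}
d_\theta(p,q)=\min_{p'}\big\{\theta\|p-p'\|+\KL(p',q)\big\},
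\end{equation}
where $p'$ ranges over probability vectors. Data from $q$ can come to resemble $p$ in two steps: chance takes them to $p'$, and rigging takes them from $p'$ to $p$. The divergence $d_\theta$ charges $\theta$ for each rigged observation and selects the cheapest combination.

A \emph{recovery function} is an increasing bijection $g:[0,\infty)\to[1,\infty)$ of one of the following three types. Each type comes with a divergence $D$ and a rate $f$.
\begin{center}
\begin{tabular}{|c|l|c|c|}
\hline
Type & Condition on $g$ & $D(p,q)$ & $f(T)$\\ \hline
(i) & $g(C)=e^{\theta C}$, with $0<\theta<\infty$ & $d_\theta(p,q)$ & $\ln T$\\ \hline
(ii) & $(\ln g(C))/C\to\infty$ & $\KL(p,q)$ & $\ln T$\\ \hline
(iii) & $(\ln g(C))/C$ eventually decreases to $0$, and & $\|p-q\|$ & $g^{-1}(T)$\\
 & $g(uC)/g(C)\to\infty$ for every $u>1$ & & \\ \hline
\end{tabular}
\end{center}
In all three cases $g$ grows faster than every polynomial, and $f(T)=T^{o(1)}$. Define
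\begin{equation}\label{eq:K}
\K_g(P)=\inf\Big\{\sum_z\mu_z\Delta_z:\ \mu\text{ is a flow of }P,\ \ \sum_z\mu_zD(p_z,q_z)\ge1\text{ for all }Q\in\Alt(P)\Big\}.
\end{equation}
For the three types we also write $\K_\theta$, $\K_\infty$ and $\K_{\mathrm{TV}}$. On flows the objective equals $\sum_z\mu_z(\phi(P)-\bar r_z(P))$, so it does not depend on the choice of $v$.

The value is finite. Indeed, if $Q$ is close to $P$ and agrees with it on $\cZ^*(P)$, then $(\phi(P),v)$ remains dual feasible for $Q$, and so $\phi(Q)\le\phi(P)$. Thus $\Alt(P)$ is bounded away from $P$, and a large multiple of the stationary flow of uniform play is feasible.

A policy is \emph{$g$-robust} if for every $P\in\cM$ and $\alpha>0$ there is a constant $B$ with
\[
R_P(T,C)\le B\,(T^\alpha+g(C))\qquad\text{for all $T$ and $C$}.
\]
At $C=0$ this is the usual requirement that the policy be uniformly fast.

\begin{theorem}\label{thm:lower}
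Let $\cM$ be any class of communicating laws and $g$ a recovery function. Every $g$-robust policy satisfies
\[
\liminf_{T\to\infty}\frac{R_P(T,0)}{f(T)}\ge\K_g(P)\qquad\text{for all }P\in\cM.
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}.

\section{An Algorithm for Optimal Recovery}\label{sec:algorithm}

Our policy, MDP-CAP (``certify and play''), uses exploration to certify one number, an upper bound on the optimal average reward. It then plays a candidate policy for as long as the rewards keep up with that number. A false estimate or a poor candidate is detected at small cost. A long trap requires a false certificate, and $d_\theta$ controls how much each rigged round helps to produce one.

\subsection{Schedule and Estimators}

The policy runs in epochs $k=3,4,\dots$. According to the type of $g$, set
\[
\begin{array}{lll}
\text{(i)} & \ell_k=k^2, & \theta_k=\theta,\\[2pt]
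\text{(ii)} & \ell_k=k^2, & \theta_k=\max\big\{1,\ \min\{\ln k,\ \inf_{u\ge k^{1/3}}(\ln g(u))/u\}\big\},\\[2pt]
\text{(iii)} & \ell_k=\ln g(k^2), & \theta_k=\ell_k/k^2 .
\end{array}
\]
In all cases let $t_2=0$, $t_k=\lceil e^{\ell_k}\rceil$, and
\[
\epsilon_k=\frac1{\ln k},\qquad \xi_k=\sup_{i\ge k}\max\Big\{\epsilon_i,\sqrt{(\ln i)/\ell_i}\Big\},\qquad n_k=2k(1+2\xi_k),\qquad D_k=\frac{k^2}{\ell_k}\,d_{\theta_k}.
\]

An \emph{estimate of length $n$} is formed as follows. Play uniformly at random for $n$ rounds and count each combination $(z,y)$. Replace all counts below $n^{3/4}$ by zero and normalize each row, taking an empty row to be uniform.

\subsection{The MDP-CAP Algorithm}

Epoch $k$ has four stages. Ties are broken by any fixed rule.

\begin{enumerate}
\item \emph{Estimate.} Form an estimate $\hat P$ of length $\lceil\sqrt k\rceil$.

\item \emph{Explore.} Choose weights $m_\gamma\ge0$ on the cycles of $\hat P$, with $\sum_\gamma m_\gamma\le k^{1/10}$, and write $\hat\mu=\sum_\gamma m_\gamma\mu^\gamma(\hat P)$. The weights minimize $\sum_\gamma m_\gamma(\phi(\hat P)-\phi^\gamma(\hat P))$ subject to
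\begin{equation}\label{eq:plan}
\sum_z\hat\mu_zD_k(\hat p_z,q_z)\ge1\qquad\text{for all }Q\in\overline{\cM}\text{ with }\phi(Q)\ge\phi(\hat P)+\epsilon_k .
\end{equation}
If this is infeasible, all weights are zero. Follow each cycle $\gamma$ in turn for $\lfloor n_km_\gamma\rfloor$ rounds. These rounds are \emph{recorded}.

\item \emph{Certify.} Let $N_z$ be the number of uses of $z$, and $\bar p_z$ the empirical law of their outcomes, in the recorded rounds of all epochs so far. With $\sup\emptyset=0$, set
\begin{equation}\label{eq:U}
U_k=\sup\Big\{\phi(Q):\ Q\in\overline{\cM},\ \ \sum_zN_z\,d_{\theta_k}(\bar p_z,q_z)\le(1+\xi_k)\ell_k\Big\}.
\end{equation}

\item \emph{Play.} For $t_k-t_{k-1}$ rounds, follow an optimal cycle of $\hat P$, in blocks of $k^3$ rounds. If a completed block has average reward below $U_k-4\epsilon_k$, raise an \emph{alarm}. On an alarm, take $k^9$ additional rounds to form a new estimate. Then follow an optimal cycle of that estimate for the rest of the stage, with no further checks.
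\end{enumerate}

\begin{theorem}\label{thm:upper}
Let $\cM$ be regular and $g$ a recovery function. For every $P\in\cM$ and $\epsilon>0$ there is a constant $B$ such that MDP-CAP satisfies
\[
R_P(T,C)\le(\K_g(P)+\epsilon)\,f(T)+B\,g(C)\qquad\text{for all $T\ge1$ and $C\ge0$}.
\]
In particular MDP-CAP is $g$-robust, and $R_P(T,0)/f(T)\to\K_g(P)$ for every $P\in\cM$.
\end{theorem}

The proof is in Appendix \ref{app:upper}. The policy does not depend on $P$, $\epsilon$, $T$ or $C$. The theorem does not assume a unique optimal policy, a unique solution of Eq.~\eqref{eq:K}, or continuity of $\K_g$.

\section{Accelerating Computation}\label{sec:computation}

For a general class, the problems in Eqs.~\eqref{eq:plan} and \eqref{eq:U} may be hard to solve. They simplify in the model of \citet{ckp2019}, which we call the \emph{positive model}. There $\cY=S$ and $s(y)=y$, the rewards $r_z$ do not depend on the outcome, and each row ranges freely over the set $\Theta$ of strictly positive probability vectors. Every cycle visits every state, so $v$ solves the usual optimality equations.

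Write $q\cdot v=\sum_yq(y)v_y$, $V=\max_yv_y$, and $\rho_z=\phi(P)+v_x-r_z$ for $z=(x,a)$. Call $z$ \emph{critical} if $\Delta_z>0$ and $\rho_z<V$.

\begin{theorem}\label{thm:scalar}
In the positive model,
\[
\K_g(P)=\sum_{z\ \mathrm{critical}}\frac{\Delta_z}{\kappa_z},\qquad \kappa_z=\min_q\{D(p_z,q):\ q\cdot v\ge\rho_z\}.
\]
For every probability vector $p$ and every $\rho<V$,
\begin{equation}\label{eq:scalar}
\min_{q\cdot v\ge\rho}d_\theta(p,q)=\max_{0\le\lambda<\frac1{V-\rho}}\ \sum_yp(y)\min\big\{\ln(1+\lambda(\rho-v_y)),\ \theta+\ln(1+\lambda(\rho-V))\big\},
\end{equation}
and the function being maximized is concave.

If $p\in\Theta$ and $p\cdot v<\rho$, let $\lambda^*$ be the root in $(0,1/(V-\rho))$ of $\sum_yp(y)\frac{\rho-v_y}{1+\lambda(\rho-v_y)}=0$. Then the value in Eq.~\eqref{eq:scalar} equals $\min_{q\cdot v\ge\rho}\KL(p,q)$ if and only if
\begin{equation}\label{eq:free}
\theta\ \ge\ \ln\frac{1+\lambda^*(\rho-\min_yv_y)}{1+\lambda^*(\rho-V)} .
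\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:scalar}. Robustness therefore adds no unknowns to the $\lambda$-Formulation of \citet{ckp2019}. It only clips the summands.

The same formula gives a fast version of the policy. Replace any estimate that has a zero entry by the uniform law. In epoch $k$, solve the optimality equations of $\hat P$ for $\hat\phi$, $\hat v$ and an optimal deterministic policy $\hat\sigma$. For $z=(x,a)$, put $L_z(q)=r_z+q\cdot\hat v-\hat v_x$, and let $\gamma(z)$ be the cycle that uses $a$ at $x$ and $\hat\sigma$ elsewhere. Then make two changes.
\begin{itemize}
\item In Stage 2, let $\hat\kappa_z=\inf\{D_k(\hat p_z,q):L_z(q)>\hat\phi+\epsilon_k\}$, with $\inf\emptyset=\infty$. Each pair $z$ contributes weight $1/\big(\hat\kappa_z\,\mu_z^{\gamma(z)}(\hat P)\big)$ to $\gamma(z)$. If the total exceeds $k^{1/10}$, all weights are set to zero.
\item In Stage 3, let $U_k=\max_z\sup\{L_z(q):N_z\,d_{\theta_k}(\bar p_z,q)\le(1+\xi_k)\ell_k\}$.
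\end{itemize}
Each $\hat\kappa_z$ is a DMED-type index given by Eq.~\eqref{eq:scalar}. Each term of $U_k$ is a UCB-type index, obtained from Eq.~\eqref{eq:scalar} by bisection on $\rho$. Apart from these, an epoch needs at most two linear programs and $|\cZ|$ linear systems.

\begin{theorem}\label{thm:fast}
In the positive model, Theorem \ref{thm:upper} also holds for the fast version of MDP-CAP.
\end{theorem}

The proof is in Appendix \ref{app:fast}.

\section{Comparison of Performance}\label{sec:comparison}

Consider the three-state example of \citet[Section 5]{ckp2019}. It has $\phi\approx0.716$ and $v\approx(0,0.515,0.856)$. The critical pairs are $(x_1,a_2)$ and $(x_2,a_1)$, with gaps of about $0.152$ and $0.661$. Evaluating the formulas of Theorem \ref{thm:scalar} gives the following rounded values.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Recovery function & $e^{\theta C},\ \theta\ge4.2$ & $e^{C}$ & $e^{C/10}$ & $e^{\sqrt C}$\\ \hline
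Optimal regret on honest data & $1.13\ln T$ & $2.02\ln T$ & $17.3\ln T$ & $1.71(\ln T)^2$\\ \hline
\end{tabular}
\end{center}
The first entry is the constant of \citet{bk1997}. By Eq.~\eqref{eq:free}, on each fixed instance of the positive model a large enough exponent $\theta$ costs nothing.

\subsection{Robustness of Asymptotically Optimal Policies}

No single exponent is free on all instances. Here a policy is called asymptotically optimal if $R_P(T,0)/\ln T\to\K_\infty(P)$ for every $P\in\cM$.

\begin{theorem}\label{thm:fragile}
\leavevmode
\begin{enumerate}
\item[(a)] In any class $\cM$, suppose that a policy has $R_P(T,0)=O(\ln T)$. For each $Q\in\Alt(P)$ there is $c>0$ such that $R_Q(T,c\ln T)\ge T/c$ for all large $T$.
\item[(b)] In the positive model, suppose that some law has a critical pair. Then no asymptotically optimal policy is $e^{\theta C}$-robust, for any $\theta<\infty$. For every $g$ of type (ii), some asymptotically optimal policy is $g$-robust.
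\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:fragile}. Part (a) is the MDP form of the attacks of \citet{liu2019}. Both parts apply to the asymptotically optimal MDP-UCB policy of \citet{bk1997}. Its stability on one rigged data set therefore does not extend to a worst case guarantee.

\section{Conclusion and Future Work}

Theorems \ref{thm:lower} and \ref{thm:upper} identify, instance by instance, the least regret that is compatible with a given cost of recovery. Whenever a confusable alternative exists, logarithmic regret forces that cost to be at least exponential. Prescribing the exponent replaces $\KL$ by $d_\theta$ in the classical bound.

The results are asymptotic. Our proof does not give a useful bound on the constant $B$, and the schedule was chosen to keep the proof short. A finite time analysis of the clipped indices of Section \ref{sec:computation} would be valuable. Polynomial recovery functions are not covered: there a constant factor in $g$ changes $g^{-1}$ to first order, so a finer definition of robustness is needed.

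\appendix

\section{Proofs of the Theorems}\label{app:proofs}

Throughout, $B$ denotes a finite constant that may change from line to line. It may depend on the model, the laws under discussion, $g$ and fixed tolerances. It never depends on $T$, $C$, $k$ or the adversary. The same holds for the threshold in ``for large $k$''. The \emph{loss} of a set of rounds is the sum of $\Delta_{Z_t}$ over those rounds.

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The adversary rigs an alternative law $Q$ so that it needs less luck to pass for $P$. We apply a change of measure in which every rigged round is discounted by $e^{-\theta}$.

\begin{proof}
Write $\cZ^*=\cZ^*(P)$. Let $\nu_z(T)$ be the expected number of uses of $z$ in $T$ rounds under $P$ with no rigging. We may assume that the lower limit is a finite number $\Lambda$, and we restrict $T$ to a sequence attaining it. By Eq.~\eqref{eq:identity}, $\nu_z(T)=O(f(T))$ for $z\notin\cZ^*$. After passing to a subsequence, $\nu_z(T)/f(T)$ converges for these $z$.

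The vector $\nu(T)$ satisfies each flow equation with an error of at most one. Consider the linear map that sends a vector to its errors in the flow equations and its coordinates outside $\cZ^*$. The image of $[0,\infty)^{\cZ}$ is a polyhedral cone, hence closed. So there is a flow $\mu$ of $P$ with $\mu_z=\lim\nu_z(T)/f(T)$ for $z\notin\cZ^*$, and $\sum_z\mu_z\Delta_z=\Lambda$. It suffices to prove that, for each $Q\in\Alt(P)$,
\begin{equation}\label{eq:info}
\sum_z\nu_z(T)D(p_z,q_z)\ge(1-o(1))f(T).
\end{equation}
Indeed, the terms with $z\in\cZ^*$ vanish. So $\mu$ plus any strictly positive flow, however small, is then feasible in Eq.~\eqref{eq:K}. The added flow takes care of infinite values of $D$.

\emph{An event that separates $P$ from $Q$.} Fix $Q\in\Alt(P)$. Let $v^Q$ and $\Delta^Q$ be as in Eq.~\eqref{eq:gaps} for $Q$, and put $\delta=\phi(Q)-\phi(P)$. Define
\[
F=\Big\{\sum_{t\le T}\Delta^Q_{Z_t}\ge\delta T/2\Big\}.
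\]
For $z=(x,a)\in\cZ^*$ we have $\Delta^Q_z=\delta+u_x-\sum_yp_z(y)u_{s(y)}$, where $u=v^Q-v$. Under $P$ with no rigging, the sum in $F$ is therefore $\delta T$, plus a martingale with bounded increments, plus a term of expected absolute value $O(f(T))$. Hence $F$ has probability $1-o(1)$. Under $Q$ with at most $C$ rigged rounds, Markov's inequality and Eq.~\eqref{eq:identity} give
\begin{equation}\label{eq:markov}
\Pr(F)\le\frac{2\,(R_Q(T,C)+B(1+C))}{\delta T}.
\end{equation}
For a $g$-robust policy this is at most $B(T^\alpha+g(C))/T$, for any fixed $\alpha>0$.

\emph{The attack.} Choose vectors $p'_z$ as follows: a minimizer in Eq.~\eqref{eq:d} for $d_\theta(p_z,q_z)$ in case (i), $p'_z=p_z$ in case (ii), and $p'_z=q_z$ in case (iii). Take a maximal coupling of $Y'\sim p'_z$ and $Y\sim p_z$. The adversary draws $Y_t$ from the conditional law of $Y$ given $Y'=Y'_t$, and leaves the outcome alone if $p'_z(Y'_t)=0$. Let $\Gamma$ be the number of rounds it rigs up to time $T$.

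Let $\mathbb P$ and $\mathbb Q$ be the laws of $(Z_t,Y'_t,Y_t)_{t\le T}$ under this attack, when the genuine outcomes follow $[p'_z]$ and $Q$ respectively. Under $\mathbb P$ the controller's observations have exactly the unrigged law $P$. Consequently $\mathbb P(F)\to1$, and
\[
\E_{\mathbb P}\Gamma=\sum_z\nu_z(T)\|p_z-p'_z\|,\qquad \KL(\mathbb P,\mathbb Q)=\sum_z\nu_z(T)\KL(p'_z,q_z).
\]
On $\{\Gamma\le C\}$ the attack agrees with the attack that stops after $C$ rigged rounds. So $\mathbb Q(F,\Gamma\le C)$ obeys the bound in Eq.~\eqref{eq:markov}.

\emph{Case (i).} Let $\tilde{\mathbb Q}$ have density $e^{-\theta\Gamma}$ with respect to $\mathbb Q$. Its total mass is at most one, so the log-sum inequality gives
\[
\sum_z\nu_z(T)d_\theta(p_z,q_z)=\E_{\mathbb P}\ln\frac{d\mathbb P}{d\tilde{\mathbb Q}}\ge\mathbb P(F)\ln\frac1{\tilde{\mathbb Q}(F)}-\ln2 .
\]
Splitting according to the value of $\Gamma$,
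\[
\tilde{\mathbb Q}(F)\le\frac1T+\sum_{0\le C\le(\ln T)/\theta}e^{-\theta C}\,\frac{B(T^\alpha+e^{\theta C})}T\le BT^{\alpha-1}.
\]
Since $\alpha$ is arbitrary, Eq.~\eqref{eq:info} follows.

\emph{Case (ii).} Here $\Gamma=0$, and the same argument applies with $\tilde{\mathbb Q}=\mathbb Q$.

\emph{Case (iii).} Here $\mathbb P=\mathbb Q$. Fix $0<\beta<1$ and let $C=\beta f(T)$. Then $g(C)/T=g(\beta f(T))/g(f(T))\to0$. Therefore $\mathbb P(\Gamma\le C)\le\mathbb P(F^c)+\mathbb Q(F,\Gamma\le C)\to0$. It follows that
\[
\sum_z\nu_z(T)\|p_z-q_z\|=\E_{\mathbb P}\Gamma\ge(\beta-o(1))f(T).
\]
Letting $\beta\uparrow1$ gives Eq.~\eqref{eq:info}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We bound the loss of each epoch in two ways. A crude bound holds for every $C$. A sharp bound holds once $k\ge C^6$, when the adversary can no longer spoil the estimates. Both contain a term for false certificates, and these terms sum to $O(g(C))$.

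\begin{proof}
Fix $P\in\cM$, $\epsilon>0$ and an adversary that rigs at most $C$ rounds in total. Write $\phi=\phi(P)$ and $\K=\K_g(P)$. The schedule and Lemma \ref{lem:div} give the following facts.
\begin{itemize}
\item We have $\ell_k\le Bk^2$ and $\xi_k\ell_k/\ln k\to\infty$. The sequence $\xi_k$ decreases to zero, and $\xi_k\ge1/\ln k$.
\item The functions $D_k$ are continuous. For large $k$ they are nondecreasing in $k$, and they converge pointwise to $D$.
\item The number $k^2\theta_k/\ell_k$ is both an upper bound for $D_k$ and a Lipschitz constant in its first argument. It lies between $1/B$ and $B\ln k$.
\end{itemize}
Epoch $k$ has at most $Bk^{11/10}$ recorded rounds, so $\sum_zN_z\le Bk^{21/10}$. Put
\[
H_k=\min\big\{t_k-t_{k-1},\ e^{\theta_kC-\xi_k\ell_k/2}\big\}.
\]

\emph{Step 1: false certificates.} Let $\bar p'_z$ be the empirical law of the genuine outcomes in the recorded uses of $z$. Then $\sum_zN_z\|\bar p_z-\bar p'_z\|\le C$, and Eq.~\eqref{eq:d} gives
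\[
\sum_zN_zd_{\theta_k}(\bar p_z,p_z)\le\theta_kC+\sum_zN_z\KL(\bar p'_z,p_z).
\]
Whether a round is recorded is decided before its outcome is drawn. We may therefore read the genuine recorded outcomes from independent i.i.d.\ sequences, one for each pair. For any fixed table of counts, the probability that the corresponding initial segments produce this table is at most $\exp(-\sum_zN_z\KL(\bar p'_z,p_z))$, evaluated at the table \citep[Theorem 11.1.4]{ct2006}. There are at most $k^B$ possible tables. If $U_k<\phi$, then $P$ violates the constraint in Eq.~\eqref{eq:U}. Hence
\[
\Pr(U_k<\phi)\le k^Be^{\theta_kC-(1+\xi_k)\ell_k}.
\]
Since $t_k\le2e^{\ell_k}$ and $\xi_k\ell_k/\ln k\to\infty$,
\begin{equation}\label{eq:false}
(t_k-t_{k-1})\Pr(U_k<\phi)\le BH_k .
\end{equation}

\emph{Step 2: a crude bound.} Let $k$ be large. We claim that, given any history up to Stage 4 with $U_k\ge\phi$,
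\begin{equation}\label{eq:play}
\text{the expected loss of Stage 4 is at most }B(1+C)k^9+BH_k .
\end{equation}
Before an alarm the controller uses a stationary policy from a fixed finite family. Suppose first that nothing is rigged. From any state, that policy enters one of its recurrent classes in expected time at most $B$. If the class has average reward $\phi$, all its pairs have zero gap. Otherwise its average reward is at most $\phi-1/B$. By the law of large numbers, each block played inside the class then raises an alarm with conditional probability at least $1/2$. So the expected loss before an alarm is at most $Bk^3$, from any state and any position in a block.

The rigged rounds cut the stage into at most $C+1$ pieces. Each piece begins at a stopping time and coincides with an unrigged run for as long as it lasts. The expected loss before an alarm is therefore at most $B(1+C)k^3$.

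After an alarm, the new estimate has loss at most $Bk^9$. Suppose $C\le k^6$. By Lemma \ref{lem:est}(b), the new cycle is optimal for $P$ except with probability $Be^{-k^3/B}$. By Lemma \ref{lem:est}(a), the remaining expected loss is then at most $B(1+C)+Bt_ke^{-k^3/B}\le B(1+C)$. Suppose instead $C>k^6$. Then $\theta_kC\ge k^4\ell_k/B\ge2\ell_k$, so $t_k-t_{k-1}\le2H_k$. This proves Eq.~\eqref{eq:play}.

Let $J_k$ be the expected loss of epoch $k$. Combining Eqs.~\eqref{eq:false} and \eqref{eq:play} with the lengths of Stages 1 and 2 gives
\begin{equation}\label{eq:crude}
J_k\le B(1+C)k^9+BH_k .
\end{equation}
After enlarging $B$ this holds for all $k$, since each epoch has bounded length.

\emph{Step 3: the plan is nearly optimal.} Let $k$ be large, and suppose that the estimate of Stage 1 is accurate in the sense of Lemma \ref{lem:est}(b). Then $\hat P$ and $P$ have the same cycles, and their flows and average rewards differ by at most $Bk^{-1/6}$. We show that the chosen weights satisfy
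\begin{equation}\label{eq:cost}
\sum_\gamma m_\gamma(\phi-\phi^\gamma(P))\le\K+2\epsilon .
\end{equation}

Take a nearly optimal flow in Eq.~\eqref{eq:K}, add a small strictly positive flow, and scale up slightly. This gives $\zeta>0$ and a strictly positive flow $\mu$, with $\sum_z\mu_z\Delta_z\le\K+\epsilon$, such that $\sum_z\mu_zD(p_z,q_z)\ge1+2\zeta$ on $\Alt(P)$. Each $D(p_z,\cdot)$ is continuous as a map into $[0,\infty]$, so the inequality also holds on the compact closure $\cA$ of $\Alt(P)$.

The open sets $\{Q:\sum_z\mu_zD_j(p_z,q_z)>1+\zeta\}$ increase for large $j$ and cover $\cA$. One of them, with index $j_0$, therefore contains all laws within some distance $\eta>0$ of $\cA$. The choices of $\mu$, $\zeta$, $j_0$ and $\eta$ do not depend on $k$.

Decompose $\mu$ into cycles, and add weight $k^{1/20}$ to every optimal cycle of $P$. Call the resulting flow $\mu'$. It has the same cost as $\mu$, and its total weight is at most $Bk^{1/20}\le k^{1/10}$. Let $Q$ be one of the laws in Eq.~\eqref{eq:plan}, so that $\phi(Q)\ge\phi+\epsilon_k/2$. There are two cases.
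\begin{itemize}
\item If $Q$ is within $\eta$ of $\cA$, then $\sum_z\mu'_zD_k(p_z,q_z)\ge1+\zeta$, because $D_k\ge D_{j_0}$.
\item Otherwise Lemma \ref{lem:sep} gives a pair $z\in\cZ^*(P)$ with $\|p_z-q_z\|\ge(\epsilon_k/2)^M$, where $M$ does not depend on $k$. Lemma \ref{lem:div}(b), applied to $D_{j_0}$, gives
\[
\mu'_zD_k(p_z,q_z)\ge\frac{k^{1/20}}{B(\ln k)^{2M}}\ge1+\zeta .
\]
\end{itemize}
Now keep the weights and replace $P$ by $\hat P$. The sums change by at most $Bk^{1/20-1/6}\ln k$, uniformly in $Q$. So these weights are feasible in Eq.~\eqref{eq:plan}, and their estimated cost is at most $\K+\epsilon+o(1)$. For any admissible weights, the estimated and true costs differ by at most $Bk^{1/10-1/6}$. Eq.~\eqref{eq:cost} follows.

\emph{Step 4: the certificate is nearly tight.} Let $k$ be large with $k\ge C^6$. A superscript $i$ refers to epoch $i$. Let $E_k$ be the event that all of the following hold.
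\begin{itemize}
\item The Stage 1 estimates of all epochs $i$ with $\sqrt k\le i\le k$ are accurate.
\item In Stage 2 of those epochs, whenever a cycle $\gamma$ is followed for $n$ rounds, each pair $z$ is used at least $n\mu^\gamma_z(P)-k^{9/10}$ times.
\item In Stage 3 of epoch $k$, $N_z\|\bar p_z-p_z\|\le k^{3/2}$ for all $z$.
\end{itemize}
Since $C\le k^{1/6}\le i^{1/3}$, Lemma \ref{lem:est} controls the first two conditions. The third follows from Hoeffding's inequality for the sequences of Step 1, with a union bound over $N_z\le Bk^{21/10}$. Together they give $\Pr(E_k^c)\le e^{-k^{1/20}}$.

On $E_k$, epoch $i$ records at least $n_i\hat\mu^i_z-Bk^{14/15}$ uses of $z$. The main error here comes from replacing $\mu^\gamma(\hat P^i)$ by $\mu^\gamma(P)$, and is at most $Bi^{11/10-1/6}$. The Lipschitz bound and $D_k\ge D_i$ now give, for every $z$ and every probability vector $q$,
\begin{align}
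N_zD_k(\bar p_z,q)&\ge N_zD_k(p_z,q)-Bk^{3/2}\ln k\nonumber\\
&\ge\sum_{\sqrt k\le i\le k}n_i\,\hat\mu^i_z\,D_i(\hat p^i_z,q)-Bk^{29/15}\ln k .\label{eq:evidence}
\end{align}

Let $Q\in\overline{\cM}$ have $\phi(Q)\ge\phi+3\epsilon_k$. For the epochs in the sum, $\epsilon_i\le2\epsilon_k$ and $|\phi(\hat P^i)-\phi|\le Bk^{-1/12}$. So $Q$ appears in the constraint \eqref{eq:plan} of each of these epochs, and by Step 3 each such constraint was satisfied. Summing Eq.~\eqref{eq:evidence} over $z$,
\begin{equation}\label{eq:reject}
\sum_zN_zD_k(\bar p_z,q_z)\ge(1+2\xi_k)k^2-Bk^{29/15}\ln k>(1+\xi_k)k^2 .
\end{equation}
Multiplying by $\ell_k/k^2$ shows that $Q$ violates the constraint in Eq.~\eqref{eq:U}. Hence $U_k\le\phi+3\epsilon_k$ on $E_k$.

\emph{Step 5: a sharp bound.} Again let $k$ be large with $k\ge C^6$. Stage 1 has loss at most $B\sqrt k$. Given an accurate estimate, Lemma \ref{lem:est}(a) and Eq.~\eqref{eq:cost} bound the expected loss of Stage 2 by $n_k(\K+2\epsilon)+B(1+C)$. An inaccurate estimate adds $o(1)$ in expectation.

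The event $E_k$ is decided before Stage 4. On $E_k$ the cycle being followed is optimal for $P$, so the expected loss before an alarm is at most $B(1+C)$. An alarm requires a block with average reward below $\phi-\epsilon_k$. By Lemma \ref{lem:est}(a), this has probability at most $2t_ke^{-\epsilon_k^2k^3/B}$. The stage lasts at most $t_k+k^9\le e^{Bk^2}$ rounds, so alarms on $E_k$ contribute $o(1)$.

On $E_k^c$, Eqs.~\eqref{eq:false} and \eqref{eq:play} bound the contribution of Stage 4 by $B(1+C)k^9\Pr(E_k^c)+BH_k$. Altogether,
\begin{equation}\label{eq:sharp}
J_k\le2k(\K+3\epsilon)+BH_k .
\end{equation}

\emph{Step 6: summation.} An epoch $k\ge4$ can begin by round $T$ only if $t_{k-1}\le T$, which implies $(k-1)^2\le f(T)$. Losses are nonnegative, so we may count the last such epoch in full. Use Eq.~\eqref{eq:sharp} where it applies and Eq.~\eqref{eq:crude} for the earlier epochs. By Eq.~\eqref{eq:identity},
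\[
R_P(T,C)\le(\K+4\epsilon)f(T)+B(1+C)^{61}+B\sum_kH_k .
\]
The middle term is at most $Bg(C)$. For the last term, note that $\sum_ke^{-\xi_k\ell_k/2}<\infty$, and consider the three types.
\begin{enumerate}
\item[(i)] Here $e^{\theta_kC}=g(C)$ for every $k$.
\item[(ii)] If $k\le C^3$, then $e^{\theta_kC}\le\max\{e^C,g(C)\}\le Bg(C)$. If $k>C^3$, then $\theta_kC\le k^{1/3}\ln k$ while $\xi_k\ell_k\ge k^2/\ln k$, so these terms sum to at most $B$.
\item[(iii)] The terms with $k^2<C$ are bounded by $t_k-t_{k-1}$, and so sum to at most $g(C)+1$. If $k^2\ge C$ and $C$ is large, then $\theta_kC\le\ln g(C)$. If $C$ is bounded, so is $\theta_kC$.
\end{enumerate}
In every case $\sum_kH_k\le Bg(C)$. Replacing $\epsilon$ by $\epsilon/4$ gives the stated bound. Since $f(T)=T^{o(1)}$ the policy is $g$-robust, and Theorem \ref{thm:lower} then gives the limit.
\end{proof}

\subsection{Proof of Theorem \ref{thm:scalar}}\label{app:scalar}

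The program separates because a single row is enough to create an alternative. The scalar formula then follows from the dual form of $d_\theta$.

\begin{proof}
If $Q\in\Alt(P)$, then $q_z\cdot v>\rho_z$ for some $z$, since otherwise $(\phi(P),v)$ would be dual feasible for $Q$. This $z$ is critical. Conversely, replace one critical row $p_z$ by any $q\in\Theta$ with $q\cdot v>\rho_z$. The policy that uses $z$, and optimal pairs at the other states, then has average reward above $\phi(P)$. So the new law is in $\Alt(P)$.

By continuity, the infimum of $D(p_z,q)$ over these $q$ is $\kappa_z$. The constraints in Eq.~\eqref{eq:K} are therefore equivalent to $\mu_z\kappa_z\ge1$ for all critical $z$. Combining cycles that each contain one pair outside $\cZ^*(P)$ produces a flow with any prescribed values outside $\cZ^*(P)$. This proves the first formula.

Write $q\cdot e^h=\sum_yq(y)e^{h_y}$. The function $p\cdot h-\ln(q\cdot e^h)$ is concave in $h$, convex in $q$, and unchanged when a constant is added to $h$. By Lemma \ref{lem:div}(a) and the minimax theorem,
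\[
\min_{q\cdot v\ge\rho}d_\theta(p,q)=\max\Big\{p\cdot h:\ \max h-\min h\le\theta,\ \ \max_{q\cdot v\ge\rho}q\cdot e^h\le1\Big\}.
\]
By linear programming duality, the last constraint holds exactly when $e^{h_y}\le1+\lambda(\rho-v_y)$ for some $\lambda\ge0$ and all $y$. This forces $\lambda<1/(V-\rho)$.

For such a $\lambda$, put $w_y=\ln(1+\lambda(\rho-v_y))$. The largest vector $h\le w$ with $\max h-\min h\le\theta$ is $\min\{w,\theta+\min w\}$. This gives Eq.~\eqref{eq:scalar}. Each summand is a minimum of two concave functions of $\lambda$, hence concave.

Finally, let $p\in\Theta$ with $p\cdot v<\rho$. The unclipped function $p\cdot w$ is strictly concave in $\lambda$, and its maximum, attained at $\lambda^*$, is $\min_{q\cdot v\ge\rho}\KL(p,q)$ \citep[Theorem 4]{ckp2019}. The clipped function reaches this value if and only if no summand is reduced at $\lambda^*$. That is Eq.~\eqref{eq:free}.
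\end{proof}

\subsection{Proof of Theorem \ref{thm:fast}}\label{app:fast}

\begin{proof}
The cap on the total weight is unchanged, so only Steps 1, 3 and 4 of Appendix \ref{app:upper} need to be checked.

For Step 1, averaging $L_z(p_z)$ over the flow of an optimal cycle shows that $\phi(P)\le\max_zL_z(p_z)$, whatever $\hat v$ is. So $U_k<\phi(P)$ still implies that $P$ violates the constraint in Eq.~\eqref{eq:U}, and Eq.~\eqref{eq:false} holds.

For Step 3, let the estimate be accurate and $k$ large. Then $\hat\sigma$ is optimal for $P$. Normalize $v$ and $\hat v$ to vanish at a fixed state. The pairs $(\phi(P),v)$ and $(\hat\phi,\hat v)$ solve the nonsingular evaluation equations of $\hat\sigma$ under $P$ and $\hat P$, so they differ by at most $Bk^{-1/6}$.

Since $L_z(\hat p_z)\le\hat\phi$, every $q$ in the definition of $\hat\kappa_z$ has $\|q-\hat p_z\|\ge\epsilon_k/B$. Hence $\hat\kappa_z\ge\epsilon_k^2/B$, and the total weight is at most $B(\ln k)^2\le k^{1/10}$. The true cost of the plan is $(1+o(1))\sum_z\Delta_z/\hat\kappa_z$.

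Every such $q$ also has $q\cdot v>\rho_z$. So $\hat\kappa_z=\infty$ if $\rho_z\ge V$. For critical $z$,
\[
\hat\kappa_z\ge\min_{q\cdot v\ge\rho_z}D_k(p_z,q)-Bk^{-1/6}\ln k .
\]
The right side tends to $\kappa_z$, because the continuous functions $D_k(p_z,\cdot)$ increase to $D(p_z,\cdot)$ on a compact set. With Theorem \ref{thm:scalar}, this gives Eq.~\eqref{eq:cost}.

For Step 4, work on $E_k$ and suppose that $L_z(q)\ge\phi(P)+3\epsilon_k$ in epoch $k$. Then $q$ is admissible in the definition of $\hat\kappa_z$ in every epoch $i$ with $\sqrt k\le i\le k$. Thus $\hat\mu^i_zD_i(\hat p^i_z,q)\ge1$ for each of them. As in Eq.~\eqref{eq:reject}, Eq.~\eqref{eq:evidence} gives $N_zD_k(\bar p_z,q)>(1+\xi_k)k^2$. Hence $U_k\le\phi(P)+3\epsilon_k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fragile}}\label{app:fragile}

\begin{proof}
(a) Use the attack of Appendix \ref{app:lower} with $p'_z=q_z$, so that $\mathbb P=\mathbb Q$. It rigs only pairs outside $\cZ^*(P)$, and therefore $\E_{\mathbb P}\Gamma=O(\ln T)$. As before, $\mathbb P(F)\to1$. For a large enough constant $c$, Markov's inequality gives $\mathbb Q(F,\Gamma\le c\ln T)\ge1/2$ for large $T$. Eq.~\eqref{eq:markov} does not use robustness, and it yields $R_Q(T,c\ln T)\ge\delta T/4-O(\ln T)$. Enlarging $c$ finishes the proof.

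(b) Take a law with a critical pair $z$, and let $y_0$ minimize $v$. Then $v_{y_0}<\rho_z$. Move $p_z$ within $\Theta$ along the segment toward the point mass at $y_0$. This leaves $\phi$, $v$ and $\rho_z$ unchanged, and $z$ remains critical.

The root $\lambda^*$ tends to $1/(V-\rho_z)$. At any smaller limit point, its defining equation would give $\rho_z-v_{y_0}=0$. So the right side of Eq.~\eqref{eq:free} tends to infinity.

Given $\theta$, choose a law $P$ along this path for which Eq.~\eqref{eq:free} fails. Since $d_\theta\le\KL$, Theorem \ref{thm:scalar} gives $\K_\theta(P)>\K_\infty(P)$. By Theorem \ref{thm:lower}, no $e^{\theta C}$-robust policy is asymptotically optimal. The last assertion is Theorem \ref{thm:upper} for type (ii).
\end{proof}

\section{Divergence, Estimation and Regularity Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:div}
For probability vectors $p,q$ on $\cY$ and $\theta>0$:
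\begin{enumerate}
\item[(a)] $d_\theta(p,q)=\max_{h\in[0,\theta]^{\cY}}\{p\cdot h-\ln(q\cdot e^h)\}$. In particular $d_\theta$ is jointly continuous and $\theta$-Lipschitz in $p$.
\item[(b)] $\frac12\min\{\theta,1\}\|p-q\|^2\le d_\theta(p,q)\le\min\{\theta\|p-q\|,\KL(p,q)\}$.
\item[(c)] $d_\theta(p,q)$ increases to $\KL(p,q)$ as $\theta\uparrow\infty$, and $d_\theta(p,q)/\theta$ increases to $\|p-q\|$ as $\theta\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\theta\|p-p'\|=\max_{h\in[0,\theta]^{\cY}}(p-p')\cdot h$ and $\min_{p'}\{\KL(p',q)-p'\cdot h\}=-\ln(q\cdot e^h)$. Part (a) follows from the minimax theorem, with $p'$ restricted to the support of $q$.

The choices $p'=q$ and $p'=p$ give the upper bound in (b). By Pinsker's inequality, the objective in Eq.~\eqref{eq:d} is at least $\theta\|p-p'\|+2\|p'-q\|^2$. One of these two distances is at least $\|p-q\|/2$, which gives the lower bound.

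Both monotonicity claims in (c) are clear from Eq.~\eqref{eq:d}. The first limit follows from (a) and the variational formula $\KL(p,q)=\sup_h\{p\cdot h-\ln(q\cdot e^h)\}$. For the second, the same use of Pinsker's inequality gives $d_\theta(p,q)\ge\theta\|p-q\|-\theta^2/8$.
\end{proof}

\begin{lemma}\label{lem:est}
Let $P$ be communicating, and let at most $C$ rounds be rigged. The following hold conditionally on the past, for a stretch of $n\ge1$ rounds that begins at a stopping time at which $n$ is known.
\begin{enumerate}
\item[(a)] Suppose that the controller plays uniformly, or follows a cycle of $P$, and let $\mu$ be the stationary flow of that policy. For $\psi:\cZ\times\cY\to[0,1]$, put $\bar\psi=\sum_{z,y}\mu_zp_z(y)\psi(z,y)$ and $W=\sum_t\psi(Z_t,Y_t)-n\bar\psi$. Then $|\E W|\le B(1+C)$, and for $u>0$,
\[
\Pr\big(|W|>u+B(1+C)\big)\le2e^{-u^2/(Bn)} .
\]
\item[(b)] Let $n$ be large and $C\le n^{2/3}$. With probability at least $1-Be^{-n^{1/3}/B}$, an estimate $\hat P$ of length $n$ is \emph{accurate}: it has the same support as $P$, and $\|\hat P-P\|\le Bn^{-1/3}$. An accurate estimate has the same cycles as $P$, with flows and average rewards within $Bn^{-1/3}$ of the true ones. Each of its optimal cycles is optimal for $P$.
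\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $P$ is communicating, the policy has a single recurrent class. So there is a vector $h$, bounded by $B$, that solves the Poisson equation
\[
\bar\psi+h_x=\E\big[\psi(Z_t,Y'_t)+h_{s(Y'_t)}\mid X_t=x\big].
\]
The terms $\psi(Z_t,Y'_t)+h_{s(Y'_t)}-h_{X_t}-\bar\psi$ are bounded martingale differences. Their sum differs from $W$ by at most $B(1+C)$. Both claims follow, the second by the Azuma-Hoeffding inequality.

(b) The stationary flow $\mu$ of uniform play is strictly positive. Apply (a) to indicator functions with $u=n^{2/3}$. With the stated probability, every count equals $n\mu_zp_z(y)+O(n^{2/3})$. For large $n$, the threshold $n^{3/4}$ then removes exactly the combinations with $p_z(y)=0$, and accuracy follows.

The cycles of a law depend only on its support. The stationary distribution of an irreducible chain solves a nonsingular linear system, so it is locally Lipschitz in the transition matrix. The last claim holds because there are finitely many cycles.
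\end{proof}

\begin{lemma}\label{lem:sep}
Let $\cM$ be regular, $P\in\cM$ and $\eta>0$, and let $\cA$ be the closure of $\Alt(P)$. There is an integer $M$ such that the following holds for all small $u>0$. If $Q\in\overline{\cM}$ has $\phi(Q)\ge\phi(P)+u$ and is at distance at least $\eta$ from $\cA$, then
\[
\max_{z\in\cZ^*(P)}\|p_z-q_z\|\ge u^M .
\]
Here the distance to the empty set is infinite.
\end{lemma}

\begin{proof}
For each $u>0$ the set of such $Q$ is compact, because $\phi$ is upper semicontinuous. The displayed maximum is continuous in $Q$. It is positive on this set, since by regularity a zero would lie in $\cA$. Let $\omega(u)>0$ be its minimum, with $\omega(u)=1$ if the set is empty.

The sets $\overline{\cM}$ and $\cA$, and the graphs of $\phi$ and $\omega$, are defined from polynomial inequalities by finitely many logical operations and real quantifiers. By the Tarski-Seidenberg theorem they are semi-algebraic. A semi-algebraic function on a half-line $(a,\infty)$ is eventually bounded by a power of its argument \citep[Proposition 2.6.1]{bcr1998}. Apply this to $t\mapsto1/\omega(1/t)$.
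\end{proof}

\begin{lemma}\label{lem:regular}
Every closed semi-algebraic class of communicating laws is regular. So is the class of communicating members of $\prod_z\mathcal Q_z$, where each $\mathcal Q_z$ is a convex semi-algebraic set of probability vectors.
\end{lemma}

\begin{proof}
The first claim is immediate. The second class is semi-algebraic, because being communicating depends only on the support.

Let $P\in\cM$, and let $Q\in\overline{\cM}$ agree with $P$ on $\cZ^*(P)$ and have a cycle $\gamma$ with $\phi^\gamma(Q)>\phi(P)$. To perturb a row $q_z$, mix it with a small multiple of a relative interior point of $\mathcal Q_z$. The result lies in $\mathcal Q_z$, and its support contains that of $p_z$.

First perturb the rows outside $\gamma\cup\cZ^*(P)$. Then $\gamma$ is still a cycle. At each state not visited by $\gamma$, every row now has support containing that of $P$. So the policy that follows $\gamma$ has $\mu^\gamma(Q)$ as its unique stationary flow.

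Next perturb the rows in $\gamma\setminus\cZ^*(P)$. As this second perturbation tends to zero, with the first held fixed, the stationary flows of that policy converge to $\mu^\gamma(Q)$. For a small enough second perturbation, the new law therefore has optimal average reward above $\phi(P)$. It is communicating and agrees with $P$ on $\cZ^*(P)$, so it belongs to $\Alt(P)$. It can be taken arbitrarily close to $Q$.
\end{proof}

\end{document}
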